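\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,parskip}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\ALG}{\textnormal{\texttt{SCREEN}}}

\title{The Regret Frontier of the Countable-armed Bandit Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a bandit whose arms are drawn from an infinite population. The decision maker does not know the number of arm-types, the fraction $\alpha$ of optimal arms, or the gap $\Delta$ that separates these from the rest. No policy is optimal for all $(\Delta,\alpha)$ at once, so the complexity of the problem is a set of achievable trade-offs. We determine this set, up to an absolute constant, at every horizon $n$. For every policy there is a nondecreasing function $N$ such that, simultaneously for all $\Delta\le 1/4$ and $\alpha\le 1/2$, its worst-case regret is at least a constant times
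\[
\sup_{\Delta\le g\le 1/4}\big\{N(g)/g+ng\,e^{-\alpha N(g)}\big\}.
\]
Conversely, one explicit algorithm attains this bound for every $N$. The characterization extends to populations with arbitrary tails, and it is unchanged if the number of types $K\ge3$ is revealed. When no gap is assumed we cover all $\alpha\in(0,1)$: the optimal guarantees are $(1-\alpha)\min\{n,\,B+n/(\alpha B)\}$ with $\sqrt n\le B\le n$. None of these results loses a logarithmic factor.
\end{abstract}

\section{Introduction}

\textbf{Background and motivation.} A platform that chooses among a very large number of workers, products or designs can try only a few of them. It must learn which of the alternatives it has tried is best. It must also decide when to stop looking for a better one that it has not yet seen. The second decision is absent from the classical multi-armed bandit problem. It is usually modeled by drawing arms at random from an infinite population, called the \emph{reservoir} \citep{berry}.

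\textbf{The countable-armed bandit problem.} In the model of \citet{kz20,kz23} the reservoir contains $K$ types of arms, and $K$ is known. They single out three primitives: the horizon $n$, the gap $\Delta$ between the best type and the next, and the fraction $\alpha$ of optimal arms. Their policies stop searching once they hold $K$ arms that are visibly different from one another. This gives $O(\log n)$ regret without knowledge of $\alpha$. They leave open the minimax regret for $K>2$, and what can be achieved when $K$ is not known exactly.

In both cases the stopping rule breaks down. A type can be too rare to have been seen, and two inferior types can be too close to tell apart. A longer search protects against rare good arms, but it is wasted when good arms are common. The basic question is therefore: \emph{which functions of $(\Delta,\alpha)$ are regret guarantees of a single policy?}

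\textbf{Contributions.} We answer this question up to an absolute constant.

\textbf{(i) The set of achievable guarantees.} Think of $N(g)$ as the number of arms that are examined closely enough to reveal an improvement of size $g$. Examining them costs up to $N(g)/g$. With probability about $e^{-\alpha N(g)}$ none of them is optimal, and then the loss is $ng$. We show that for $\alpha\le1/2$ these two terms account for everything. Every policy obeys the resulting lower bound for some $N$ (Theorem~\ref{thm:lb}), and every $N$ is attained (Theorem~\ref{thm:ub}). In the language of decision theory, our policies form a complete class up to a constant factor. The result also holds when $\alpha$ is replaced by an arbitrary lower bound on the tail of the reservoir.

\textbf{(ii) Algorithm design.} The upper bound requires an arm with gap $g$ to be discarded after $O(1/g^2)$ plays on average, with $g$ unknown. At the same time, each optimal arm must survive tests at about $\log n$ scales with constant probability. A union bound over the scales loses an unbounded factor. Our algorithm instead lets the error probability allowed at a scale grow with the number of arms already discarded there.

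\textbf{(iii) Regret and the number of types.} In the worst case over reservoirs with given $(\Delta,\alpha)$, knowing $K\ge3$ is worth at most a constant factor (Corollary~\ref{cor:complete}). We find all optimal gap-free guarantees over the whole range $0<\alpha<1$ (Theorems~\ref{thm:lbfree} and~\ref{thm:ubfree}), which settles the minimax question for $K>2$. If $K$ may have been underestimated by one, logarithmic regret is impossible, although any larger order is attainable (Theorem~\ref{thm:K} and Corollary~\ref{cor:sched}).

\textbf{Earlier work on bandits with many arms.} Reservoirs with polynomial tails were studied by \citet{berry} and \citet{wang}, and regret relative to a quantile by \citet{ck}. The closest work to ours concerns bandits with many optimal arms.

For known $\alpha$, \citet{deheide} prove a regret bound of order $\log n\log(1/\Delta)/(\alpha\Delta)$ and ask whether the factor $\log(1/\Delta)$ can be removed. They also show that adaptation to $\alpha$ is impossible, but do not determine what can be achieved instead. For unknown $\alpha$ and no gap, \citet{zhu} find the Pareto-optimal exponents of $n$, with an upper bound that carries a factor $(\log n)^{5/2}$. They build on \citet{hadiji}; the Pareto viewpoint for bandits appears in \citet{lattimore}. \citet{ji26} extend the impossibility of adaptation to $\alpha$ near one, up to logarithms, and ask for a Pareto-optimal policy on the whole range. \citet{ji27} determine the gap-free minimax regret up to constants when the number of optimal arms is known, and pose the unknown case as an open problem. These last two papers treat finitely many arms. Theorems~\ref{thm:lbfree} and~\ref{thm:ubfree} answer their questions in the reservoir model, and our upper bounds also apply to finitely many arms with bounded rewards. Techniques taken from elsewhere are credited where they are used.

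\textbf{Outline of the paper.} \S\ref{sec:model} sets up the model. \S\ref{sec:lb} states the lower bounds, and \S\ref{sec:ub} gives the algorithm and the matching upper bounds. All proofs are in the appendix.

\section{Problem formulation}\label{sec:model}

A \emph{reservoir} is a probability distribution $F$ on $[0,1]$. It has $K$ \emph{types} if its support has exactly $K$ points. Arms $a=1,2,\dots$ have unobserved means $\mu_a$, drawn independently from $F$. Let $\mu^*$ be the largest point of the support of $F$, and let $g_a=\mu^*-\mu_a$ be the \emph{gap} of arm $a$. In each of $n\ge16$ rounds the decision maker plays an arm used before or the next new arm. A policy $\pi$ may be randomized and may depend on $n$. If $T_a$ is the number of plays of arm $a$, the regret is
\[
R^\pi(F)=\E\sum_a g_aT_a .
\]

Given the means, rewards are independent and Bernoulli. Our upper bounds extend to all independent rewards in $[0,1]$, since a reward $x$ can be replaced by a coin toss with bias $x$. They also apply to a bandit with finitely many arms: sample its arms uniformly with replacement, and treat each draw as a new arm.

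\begin{definition}[Reservoir classes]
Let $\Delta\in[0,1/4]$, and let $\alpha:(0,1/4]\to(0,1)$ be nondecreasing. The class $\cC(\Delta,\alpha)$ consists of the reservoirs with
\[
\P(0<g_1<\Delta)=0\qquad\text{and}\qquad \P(g_1<x)\ge\alpha(x)\quad\text{for all }x\in(0,1/4].
\]
We write $R^\pi(\Delta,\alpha)$ for the supremum of $R^\pi(F)$ over this class, and $R_K^\pi(\Delta,\alpha)$ for the supremum over its members with exactly $K$ types.
\end{definition}

The main case is that of constant $\alpha$. The class then says that at least a fraction $\alpha$ of the arms is optimal and that all others have gap at least $\Delta$. Taking $\Delta=0$ removes the gap condition. Non-constant $\alpha$ covers continuous reservoirs, and every reservoir belongs to some class.

\begin{definition}[Schedules]
A \emph{schedule} is a nondecreasing function $N:(0,1/4]\to[0,\infty)$. For $\alpha\le1/2$, put
\[
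\Phi_N(\Delta,\alpha)=\sup_{g\in[\Delta,1/4],\ g>0}\Big\{\frac{N(g)}g+ng\,e^{-\alpha(g)N(g)}\Big\}.
\]
\end{definition}

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. We write $\delta_x$ for a point mass and $\kl$ for the Bernoulli relative entropy. Logarithms are natural unless a base is shown.

\section{Lower bounds for arbitrary policies}\label{sec:lb}

All our lower bounds add a better type to a given reservoir and show that the policy is likely to miss it. This construction was used by \citet{zhu} and \citet{deheide}. The following version allows the added type to be far more common than the inferior one.

\begin{proposition}[A hidden type]\label{prop:hidden}
Let $F$ have finitely many types, all in $(0,1)$, and let $x$ be one of them. Let $y=\mu^*+g<1$ with $g>0$, and let $0<\rho\le1/2$. For a policy $\pi$ run on $F$, put
\[
\tau=\sum_{a=1}^n\E[T_a\mid\mu_a=x],\qquad \kappa=\max\{\kl(x,z):z\in\operatorname{supp}F\cup\{y\}\}.
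\]
Then
\[
R^\pi\big((1-\rho)F+\rho\delta_y\big)\ge\frac{ng}4\,e^{-16\rho\kappa\tau}
\qquad\text{and}\qquad \tau\ge\frac n{2+2n\kappa}.
\]
\end{proposition}

Since $R^\pi(F)\ge F(\{x\})(\mu^*-x)\tau$, small regret on $F$ forces large regret on the enlarged reservoir. The proof is in Appendix~\ref{app:hidden}, and the next three theorems are derived from it in Appendix~\ref{app:lb}.

\subsection{Achievable regret in $(\Delta,\alpha)$: Every policy has a schedule}

\begin{theorem}[Lower bound]\label{thm:lb}
For every policy $\pi$ there is a schedule $N$ such that, for all $K\ge3$, all $\Delta$ and all $\alpha\le1/2$,
\[
R^\pi(\Delta,\alpha)\ge R_K^\pi(\Delta,\alpha)\ge\Phi_N(\Delta,\alpha)/516 .
\]
\end{theorem}

\textbf{Discussion.} The policy is arbitrary, so it may have been designed for one value of $K$. The condition $K\ge3$ is necessary. By the theorem, a guarantee $R_K^\pi(\Delta,1/2)\le A\log n/\Delta$ forces $R^\pi_K(\Delta,\alpha)\ge c\Delta n^{1-516A\alpha}$. For $K=2$, in contrast, \citet{kz23} attain $O(\log n+1/\alpha)$ for every fixed $\Delta$ without knowing $\alpha$. Their logarithmic bounds for $K\ge3$ are consistent with the theorem, because those bounds diverge as two inferior types approach each other.

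\subsection{Achievable regret in $\alpha$ alone: The gap-free frontier}

\begin{theorem}[Gap-free lower bound]\label{thm:lbfree}
For every policy $\pi$ and every $K\ge3$ there is $B\in[\sqrt n,n]$ such that, for every constant $\alpha\in(0,1)$,
\[
R_K^\pi(0,\alpha)\ge c\,(1-\alpha)\min\Big\{n,\ B+\frac n{\alpha B}\Big\}.
\]
\end{theorem}

The same $B$ governs both ends of the range. Thus a policy that does well when almost all arms are optimal has already limited its ability to find rare optimal arms. A bound of this kind, with logarithmic losses, is due to \citet{ji26}.

\subsection{Achievable regret when $K$ is uncertain}

\begin{theorem}[One more type rules out logarithmic regret]\label{thm:K}
Let $K\ge2$. Suppose that policies $\pi_n$, one for each horizon, have regret $n^{o(1)}$ on every reservoir with $K+1$ types. Then $R^{\pi_n}(F)/\log n\to\infty$ for every reservoir $F$ with $K$ types, all in $(0,1)$.
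\end{theorem}

This is a reservoir-by-reservoir form of the impossibility result of \citet{deheide}.

\section{A policy for every schedule}\label{sec:ub}

\subsection{Selection and screening}

The algorithm works through \emph{levels} $j=2,\dots,J$, where $J=\lfloor\log_4n\rfloor$. Given a schedule $N$, put
\[
\varepsilon_j=2^{-j},\qquad \eta_j=\varepsilon_j/16,\qquad L_j=J-j+1,\qquad N_j=\lceil4N(\varepsilon_j)\rceil+L_j,\qquad s_j=L_j+\log N_j .
\]
Level $j$ involves only the arms $1,\dots,N_j$. These pools are nested, and arm $a\le N_2$ has the \emph{deadline} $d_a=\max\{j:N_j\ge a\}$.

At level $j$, a \emph{batch of order} $k\ge0$ consists of $4^{k+1}/\eta_j^2$ fresh plays of one arm. An arm receives two separate sequences of batches of orders $0,1,2,\dots$, one for selection and one for screening. Call their empirical means $Y_0,Y_1,\dots$ and $Z_0,Z_1,\dots$. With $b_k=\eta_j(1+2^{-k/2})$, the arm's scores are
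\[
\text{lower score}=\min_k\,(Y_k-b_k),\qquad \text{upper score}=\max_k\,(Z_k+b_k),
\]
where $k$ ranges over the batches received so far at this level. Let $k(s)$ be the least integer $k\ge0$ with $4^k\ge s$.

\begin{algorithm}[ht]
\caption{$\ALG(n,N)$, halted after $n$ plays}\label{alg}
\begin{algorithmic}[1]
\State $\theta\gets-\infty$.
\For{$j=2,\dots,J$}
\State Let $\cA$ be the set of arms in $\{1,\dots,N_j\}$ that have not been discarded.
\State \textbf{Selection:} give each arm of $\cA$ a selection batch of order $0$.
\While{some arm of $\cA$ has lower score greater than $\theta$}
\State Let $a\in\cA$ have the largest lower score; ties go to the smallest label.
\If{$a$ has received its selection batch of order $k(s_j)$}
\State $\theta\gets$ lower score of $a$; \ $a^*\gets a$. \Comment{$a$ \emph{wins} level $j$}
\Else
\State Give $a$ its next selection batch.
\EndIf
\EndWhile
\State \textbf{Screening:} $r\gets0$.
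\For{$a\in\cA$ in increasing order}
\State $q\gets(d_a-j+1)^{-2}+r/a$.
\State Give $a$ screening batches of orders $0,\dots,k(\log(1/q))$; stop once its upper score is $\ge\theta$.
\If{the upper score of $a$ is less than $\theta$}
\State Discard $a$; \ $r\gets r+1$.
\EndIf
\EndFor
\EndFor
\State \textbf{Commitment:} play $a^*$, whether or not it was discarded, in all remaining rounds.
\end{algorithmic}
\end{algorithm}

\textbf{Discussion of Algorithm~\ref{alg}.} The number $\theta$ is a lower confidence bound on the mean of the best arm found so far. Selection tries to raise it, and screening removes the arms that fall below it. Each level has at most one winner. Because the margins $b_k$ shrink, a late batch rarely changes a score. As a result, a test that ends in neither a win nor a discard costs $O(4^j)$ plays on average, however high its confidence level. Moving thresholds of this kind were introduced by \citet{gm} and developed by \citet{gs}. The confidence $L_j$ follows \citet{ab} and \citet{ao}. Carrying a good arm from one pool to the next is an idea found in \citet{hadiji}, \citet{zhu} and \citet{ji27}.

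\textbf{Reason for the two terms in $q$.} Up to a constant, $q$ is the probability with which a good arm may be discarded by mistake. Its sum over the levels is less than $3$ for every arm, since each earlier arm contributes to $r$ at only one level. The first term makes a discard cheap near the arm's deadline, which suffices when the pools shrink quickly. When they shrink slowly, the second term takes over. At a given level, the $r$th discard among the first $m$ arms requires confidence of order $\log(em/r)$, and these numbers sum to $O(m)$. This rule is modeled on the procedure of \citet{bh} and its online form \citep{jm}; see \citet{jj} for a use in bandits. Dividing the error probability among the scales of the gaps is also central to \citet{clq}.

\begin{theorem}[Upper bound on the regret of \ALG]\label{thm:ub}
Let $\pi=\ALG(n,N)$. Let $F$ be any reservoir with $\P(0<g_1<\Delta)=0$, where $\Delta\in[0,1/4]$, and put $I=\max\{j\le J:\varepsilon_j\ge\Delta\}$. Then
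\begin{equation}\label{eq:ub}
R^\pi(F)\le C\Big(\max_{2\le j\le I}2^jN_j+n\sum_{j=2}^I\varepsilon_j\,e^{-N_j\P(g_1\le\eta_j)/2}\Big).
\end{equation}
In particular, $R^\pi(\Delta,\alpha)\le C\,\Phi_N(\Delta,\alpha)$ for all $\Delta$ and all $\alpha\le1/2$.
\end{theorem}

The proof is in Appendices~\ref{app:aux} and~\ref{app:ub}. Together with Theorem~\ref{thm:lb}, it gives our main conclusion.

\begin{corollary}[Complete class]\label{cor:complete}
For every policy $\pi$ there is a schedule $N$ such that, for all $K\ge3$, all $\Delta$ and all $\alpha\le1/2$,
\[
R^{\ALG(n,N)}(\Delta,\alpha)\le C\,\Phi_N(\Delta,\alpha)\le 516\,C\,R_K^\pi(\Delta,\alpha).
\]
\end{corollary}

The left side is a supremum over reservoirs with any number of types, finite or not. The right side involves only reservoirs with exactly $K$ types.

\subsection{Gap-free guarantees for every fraction of optimal arms}

\begin{theorem}[Gap-free upper bound]\label{thm:ubfree}
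Let $\sqrt n\le B\le n$ and $N(g)=Bg$. Then $\pi=\ALG(n,N)$ satisfies, for every constant $\alpha\in(0,1)$,
\[
R^\pi(0,\alpha)\le C\,(1-\alpha)\min\Big\{n,\ B+\frac n{\alpha B}\Big\}.
\]
\end{theorem}

\textbf{Remarks.} The proof is in Appendix~\ref{app:free}. \textbf{(i)} The bound matches Theorem~\ref{thm:lbfree}. \textbf{(ii)} The choice $B=\sqrt n$ gives regret $O(\sqrt n/\alpha)$ with no knowledge of the reservoir. Even if $K\ge3$ is known, a policy with regret $O(\sqrt n)$ at $\alpha=1/2$ must have regret $\Omega(\min\{n,\sqrt n/\alpha\})$ at every smaller $\alpha$. \textbf{(iii)} The proof of \eqref{eq:ub} remains valid if $\mu^*$ is any benchmark in $[0,1]$ and $g_a=(\mu^*-\mu_a)^+$. Hence on every reservoir, and for every $\alpha\le1/2$, the regret of this policy relative to the top $\alpha$-quantile is $O(B+n/(\alpha B))$.

\subsection{Logarithmic and nearly logarithmic guarantees}

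\begin{corollary}[Three schedules]\label{cor:sched}
Below, $\alpha\le1/2$ is constant.
\begin{enumerate}
\item Let $h_n\to\infty$. The schedule $N(g)=h_n\log(1+ng^2)$ gives regret $O(h_n\log n)$ on every reservoir with finitely many types.
\item Let $\gamma>0$. The schedule $N(g)=\log^{1+\gamma}(1+ng^2)$ gives, for all $\Delta>0$ and all $\alpha$,
\[
R^\pi(\Delta,\alpha)\le C_\gamma\,\frac{\log^{1+\gamma}(e+n\Delta^2)+\exp(\alpha^{-1/\gamma})}{\Delta},
\qquad R^\pi(0,\alpha)\le C_\gamma\exp(\alpha^{-1/\gamma})\sqrt n .
\]
Conversely, let $K\ge3$, and suppose that a policy has $R_K^\pi(\Delta,1/2)\le A\log^{1+\gamma}(e+n\Delta^2)/\Delta$ for all $\Delta>0$. Then $R_K^\pi(0,\alpha)\ge c\exp(c_{A,\gamma}\alpha^{-1/\gamma})\sqrt n$ for $\alpha\le\alpha_0(A,\gamma)$ and $n\ge n_0(A,\gamma,\alpha)$.
\item If $\alpha$ is known, the minimax regret on $\cC(\Delta,\alpha)$ is of order $\sup_{\Delta\le g\le1/4}\log(1+\alpha ng^2)/(\alpha g)$. The schedule $N(g)=\alpha^{-1}\log(1+\alpha ng^2)$ attains it for all $\Delta$ at once.
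\end{enumerate}
\end{corollary}

\textbf{Discussion.} The proof is in Appendix~\ref{app:cor}. A main message of \citet{kz23} is that, when $K$ is known, the fraction of optimal arms affects only a lower-order term. Part~2 shows what survives without $K$. The leading term can be kept free of $\alpha$ at the price of a slightly higher power of the logarithm. The worst-case regret must then be exponential in a power of $1/\alpha$. Part~3 removes the factor $\log(1/\Delta)$ from the bound of \citet{deheide}.

\section{Concluding remarks and open problems}

Up to an absolute constant, choosing a policy for an unknown reservoir amounts to choosing how many arms to examine at each precision. Neither further adaptivity nor knowledge of $K\ge3$ improves the resulting worst-case guarantees.

Several questions remain. Our gap-dependent characterization assumes $\alpha\le1/2$; for larger $\alpha$ we have treated only the gap-free problem. The algorithm uses the horizon, and we do not know whether the anytime frontier is the same. Our guarantees are worst-case over the classes $\cC(\Delta,\alpha)$, so extra information, such as a known $K$ together with well-separated types, can still help on smaller classes. Finally, we have not tried to make the constants small.

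\appendix

\section*{Supplementary material: Organization}

Appendices~\ref{app:hidden} and~\ref{app:lb} prove the lower bounds. Appendix~\ref{app:aux} contains four lemmas on \ALG. Appendices~\ref{app:ub}, \ref{app:free} and~\ref{app:cor} prove Theorem~\ref{thm:ub}, Theorem~\ref{thm:ubfree} and Corollary~\ref{cor:sched}.

\section{Proof of Proposition~\ref{prop:hidden}}\label{app:hidden}

Only arms $1,\dots,n$ can be played. Let $P$ be the law under $F$ of the observed history, including the random seed of the policy. Let $P_{a,z}$ be this law when $\mu_a$ is set to $z$ and the other means are still drawn from $F$. Thus $P=\int P_{a,z}\,F(dz)$.

If arm $a$ has produced $S_a$ ones, write $p_a(z)=z^{S_a}(1-z)^{T_a-S_a}$. When the means are independent with laws $F_a$, the probability of a history given the seed is $\prod_a\int p_a\,dF_a$. Hence
\[
\ell_a:=\frac{dP_{a,y}}{dP}=\frac{p_a(y)}{\int p_a\,dF}.
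\]
The same product formula and Wald's identity give $\mathrm{KL}(P_{a,x},P_{a,z})=\kl(x,z)\tau_a$, where $\tau_a=\E[T_a\mid\mu_a=x]$.

Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $H$ is a metric, that $H^2$ is convex in each argument, and that $H^2\le\mathrm{KL}$. So $H^2(P_{a,x},P)$ and $H^2(P_{a,x},P_{a,y})$ are both at most $\kappa\tau_a$, and
\begin{equation}\label{eq:hell}
h_a:=\E_P(\sqrt{\ell_a}-1)^2=H^2(P,P_{a,y})\le4\kappa\tau_a .
\end{equation}

\subsection{Lower bounding the regret}

Under $G=(1-\rho)F+\rho\delta_y$, each arm is drawn from $F$ with probability $1-\rho$, and it then has gap at least $g$. Put $w_a=1-\rho+\rho\ell_a$. The product formula gives the first inequality below. The second is Jensen's inequality, since $\sum_aT_a=n$:
\[
R^\pi(G)\ge g(1-\rho)\,\E_P\sum_aT_a\prod_{b\ne a}w_b
\ge ng(1-\rho)\exp\Big(\sum_b\E_P\log w_b-\E_P\sum_a\frac{T_a}n\log w_a\Big).
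\]
Write $v_a=\sqrt{\ell_a}-1$. Since $\E_P\ell_a=1$, we have $\E_Pv_a=-h_a/2$. By convexity of the square, $w_a\ge(1+\rho v_a)^2$. Also $\log(1+t)\ge t-t^2$ for $t\ge-1/2$. Therefore
\[
\E_P\log w_a\ge-\rho h_a-2\rho^2h_a\ge-2\rho h_a .
\]
In the other direction, $\log w_a\le\rho(\ell_a-1)\le\rho(1+2v_a^2)$. So the last expectation in the exponent is at most $\rho+2\rho\sum_ah_a$. It follows that
\[
R^\pi(G)\ge ng(1-\rho)e^{-\rho}\exp\Big(-4\rho\sum_ah_a\Big).
\]
The first assertion follows from \eqref{eq:hell} and $(1-\rho)e^{-\rho}\ge1/4$.

\subsection{Lower bounding $\tau$}

We use a standard change of measure in Hellinger distance \citep[see, e.g.,][]{foster}. Since $p\le2p'+2(\sqrt p-\sqrt{p'})^2$ for $p,p'\ge0$, and $T_a\le n$,
\[
\E_PT_a\le2\tau_a+2nH^2(P,P_{a,x})\le(2+2n\kappa)\tau_a .
\]
Summing over $a$ gives $n\le(2+2n\kappa)\tau$. \hfill$\square$

\section{Proofs of Theorems~\ref{thm:lb}, \ref{thm:lbfree} and~\ref{thm:K}}\label{app:lb}

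For $0<\beta<1$, $0<\rho\le1/2$ and $0<g\le g'\le1/4$, let
\[
F_{\beta,g'}=(1-\beta)\delta_{1/2}+\beta\delta_{1/2-g'},\qquad G=(1-\rho)F_{\beta,g'}+\rho\delta_{1/2+g}.
\]
Apply Proposition~\ref{prop:hidden} with $x=1/2-g'$. Here $\tau=R^\pi(F_{\beta,g'})/(\beta g')$ and
\[
\kappa\le\kl(\tfrac12-g',\tfrac12+g')=2g'\log\frac{1+2g'}{1-2g'}\le16g'^2 .
\]
Hence
\begin{equation}\label{eq:pair}
R^\pi(G)\ge\frac{ng}4\exp\big(-256\rho\,g'R^\pi(F_{\beta,g'})/\beta\big).
\end{equation}

These two reservoirs have two and three types, but both give lower bounds on $R_K^\pi$ for every $K\ge3$. To see this, split the lowest type into the required number of distinct types just below it. In each use below, membership in the class is guaranteed by the mass of the higher types, so it is preserved. For fixed $\pi$ and $n$ the expected reward is a polynomial in the moments of the reservoir. The regret therefore converges to its original value as the new types merge.

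\subsection{Proof of Theorem~\ref{thm:lb}}

Define the nondecreasing function
\[
N(g)=512\inf_{g\le g'\le1/4}g'R^\pi(F_{1/2,g'}).
\]
Fix $\Delta$, $\alpha\le1/2$ and $g\in[\Delta,1/4]$ with $g>0$. Since $F_{1/2,g}\in\cC(\Delta,\alpha)$, we have $R_K^\pi(\Delta,\alpha)\ge N(g)/(512g)$.

Now take $\beta=1/2$, $\rho=\alpha(g)$ and any $g'\in[g,1/4]$. Then $G$ has optimal mass $\alpha(g)$, mass at least $1/2$ on gaps at most $g$, and no gap in $(0,g)$. Thus $G\in\cC(\Delta,\alpha)$. Taking the supremum over $g'$ in \eqref{eq:pair} gives $R_K^\pi(\Delta,\alpha)\ge(ng/4)e^{-\alpha(g)N(g)}$. The two bounds together give $\Phi_N(\Delta,\alpha)\le(512+4)R_K^\pi(\Delta,\alpha)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lbfree}}

Let $B_0=\inf_{0<\beta<1}R_K^\pi(0,1-\beta)/\beta$. Then $B_0\le n$, and $R_K^\pi(0,\alpha)\ge(1-\alpha)B_0$ for all $\alpha$. Note that $F_{\beta,g}\in\cC(0,1-\beta)$.

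For $g=g'=1/(4\sqrt n)$ we have $\kappa\le1/n$, so Proposition~\ref{prop:hidden} gives $\tau\ge n/4$. Thus $R^\pi(F_{\beta,g})\ge\beta\sqrt n/16$ for every $\beta$, and $B_0\ge\sqrt n/16$.

For $\alpha\le1/2$, use \eqref{eq:pair} with $\rho=\alpha$ and $g'=g$, and optimize over $\beta$. This gives $R_K^\pi(0,\alpha)\ge(ng/4)e^{-256\alpha gB_0}$. The choice $g=\min\{1/4,\,1/(256\alpha B_0)\}$ yields $R_K^\pi(0,\alpha)\ge c\min\{n,\,n/(\alpha B_0)\}$.

Put $B=\min\{n,16B_0\}$, so that $B\in[\sqrt n,n]$ and $B_0\le B\le16B_0$. The two lower bounds prove the theorem for $\alpha\le1/2$. For $\alpha>1/2$ the bound $(1-\alpha)B_0$ suffices, because $n/(\alpha B)\le2B$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:K}}

Let $x$ be the lowest type of $F$, and fix $y=\mu^*+g<1$ with $g>0$. By Proposition~\ref{prop:hidden} there is a constant $A$, depending only on $F$ and $y$, such that
\[
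R^{\pi_n}\big((1-\rho)F+\rho\delta_y\big)\ge\frac{ng}4\exp\big(-A\rho R^{\pi_n}(F)\big).
\]
The reservoir on the left has $K+1$ types, so the left side is $n^{o(1)}$. Hence $\liminf_nR^{\pi_n}(F)/\log n\ge1/(A\rho)$. Let $\rho\to0$. \hfill$\square$

\section{Auxiliary results used in the analysis of \ALG}\label{app:aux}

\emph{Throughout this appendix we condition on the means of all arms.} We analyze the run in which all levels are completed regardless of the horizon. The actual plays are an initial segment of this run followed by the commitment. Let $\theta_j$ be the value of $\theta$ after selection at level $j$, with $\theta_1=-\infty$. This sequence is nondecreasing, and $\theta_j$ is at least the lower score of every arm of $\cA$ at the end of that selection.

Generate in advance independent batch means $Y_{a,j,k}$ and $Z_{a,j,k}$ for all $a\ge1$, $j\ge2$ and $k\ge0$. By the inequality of \citet{hoeffding}, for $t>0$ and either sign,
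\begin{equation}\label{eq:hoef}
\P\big(\pm(Y_{a,j,k}-\mu_a)\ge t\eta_j\big)\le\exp(-8\cdot4^kt^2),
\end{equation}
and the same holds for $Z_{a,j,k}$.

Call arm $a$ \emph{underrated} at level $j$ if $Y_{a,j,k}<\mu_a-\eta_j$ for some $k$, and \emph{overrated} if $Z_{a,j,k}>\mu_a+\eta_j$ for some $k$. Each event has probability at most $\sum_{k\ge0}e^{-8\cdot4^k}<\xi:=1/2000$. Note that $\eta_j<b_k\le2\eta_j$. So an arm that is not underrated has lower score at least $\mu_a-3\eta_j$, and an arm that is not overrated has upper score at most $\mu_a+3\eta_j$. Finally,
\begin{equation}\label{eq:size}
\text{the batches of orders $0,\dots,k(s)$ at level $j$ use at most $C_04^j\max\{1,s\}$ plays,}
\end{equation}
where $C_0$ is an absolute constant.

\begin{lemma}[Inconclusive tests are cheap]\label{lem:Q}
There are variables $Q_{a,j}$, depending only on the batch means of arm $a$ at level $j$, with $\E Q_{a,j}\le C4^j$ and the following property. At level $j$, the selection plays of $a$ if it does not win, plus its screening plays if it is not discarded, number at most $Q_{a,j}$.
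\end{lemma}

\begin{proof}
Drop the indices $a,j$. Let $k_Y$ be the largest $k\ge1$ with $Y_k-b_k<Y_{k-1}-b_{k-1}$, and let $k_Y=0$ if there is none. This inequality says that $Y_{k-1}-Y_k>(\sqrt2-1)2^{-k/2}\eta_j$. The left side is a centered sum of independent terms whose squared ranges add up to $\frac544^{-k}\eta_j^2$. By Hoeffding's inequality the event has probability at most
\[
\exp\big(-\tfrac85(\sqrt2-1)^22^k\big)\le\exp(-2^{k-2}).
\]
Hence $\E4^{k_Y}\le1+\sum_{k\ge1}4^k\exp(-2^{k-2})\le C$. Define $k_Z$ in the same way from the inequality $Z_k+b_k>Z_{k-1}+b_{k-1}$; it obeys the same bound. Let $Q_{a,j}$ be the total size of the selection batches up to order $k_Y$ and the screening batches up to order $k_Z$.

An arm receives a selection batch of order $k\ge1$ only when it leads with a score above $\theta$. If the batch leaves its score unchanged, it still leads, so it wins or receives another batch. Thus the last batch of a non-winner has order $0$ or lowers its score, and its order is at most $k_Y$. Likewise, the last screening batch of an arm that is kept has order $0$ or raises its upper score, and its order is at most $k_Z$.
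\end{proof}

Say that arm $a$ is \emph{wrongly discarded} if it is discarded at a level $j$ with $\mu_a\ge\theta_j$.

\begin{lemma}[Persistence of good arms]\label{lem:survive}
Fix a level $i$ and a set $S$ of $m$ arms. Let $X$ be the number of arms in $S$ that are wrongly discarded before level $i$. Then $\E4^{X-m}\le2^{-m}$. Moreover,
\[
\P(\theta_i<\mu^*-4\eta_i)\le2^{-m_i},\qquad\text{where } m_i=\#\{a\le N_i:g_a\le\eta_i\}.
\]
\end{lemma}

\begin{proof}
Consider, in chronological order, the screening tests of arms in $S$ before level $i$. When a test of arm $a$ starts at level $j$, both $q$ and $\theta_j$ are determined. A wrong discard requires $Z_{a,j,k}<\mu_a-\eta_j$ for $k=k(\log(1/q))$. Since $4^k\ge\max\{1,\log(1/q)\}$, the conditional probability of this is at most $e^{-7}q$ by \eqref{eq:hoef}. If $\omega$ indicates a wrong discard, the conditional mean of $4^\omega\exp(-3e^{-7}q)$ is therefore at most one. The product of these factors over all the tests has mean at most one.

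For a fixed arm $a$, the values of $r$ in its tests sum to at most $a-1$, since each earlier arm is discarded at most once. So its values of $q$ sum to at most $\pi^2/6+1<3$ on every sample path. Hence $\E4^X\le\exp(9e^{-7}m)\le2^m$.

Now take $S=\{a\le N_i:g_a\le\eta_i\}$, and suppose that $\theta_i<\mu^*-4\eta_i$. Every arm of $S$ that was discarded before level $i$ was then wrongly discarded. The other $m-X$ arms of $S$ take part in selection at level $i$, so all of them are underrated there. Given the earlier levels, this has probability at most $\xi^{m-X}\le4^{X-m}$. Take expectations.
\end{proof}

For $3\le i\le J$, \emph{shell} $i$ consists of the arms with $\varepsilon_i/2<g_a\le\varepsilon_i$. Shell $2$ consists of those with $g_a>1/8$. Thus $8\eta_i<g_a\le4\varepsilon_i$ in shell $i$. For any arm $a$, let $\sigma(a,i)$ be the first $j\ge i$ at which $a$ is not overrated. The event $\{\sigma(a,i)\ge j\}$ depends only on levels below $j$. It is therefore independent of $Q_{a,j}$, and
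\begin{equation}\label{eq:sigma}
\P(\sigma(a,i)\ge j)\le\xi^{(j-i)^+}.
\end{equation}
Define the event
\[
E_i=\{\theta_i\ge\mu^*-4\eta_i\}\cap\big\{Y_{a,j,k(s_j)}\le\mu_a+\eta_j+\eta_i\text{ for all }2\le j\le J,\ a\le N_j\big\}.
\]

\begin{lemma}[Elimination of a shell]\label{lem:good}
We have $\P(E_i^c)\le2^{-m_i}+2e^{-8L_i}$. On $E_i$, an arm $a$ in shell $i$ wins no level after $i$, is not played in the commitment, and is not played at any level after $\sigma(a,i)$.
\end{lemma}

\begin{proof}
By \eqref{eq:hoef} and $4^{k(s_j)}\ge L_j+\log N_j$, the second event in $E_i$ fails with probability at most $\sum_j\exp(-8L_j(1+2^{j-i})^2)$. We claim that $L_j(1+2^{j-i})^2\ge L_i+|j-i|$. For $j\le i$ this holds because $L_j=L_i+i-j$. For $j=i+h$ with $h\ge1$, it holds because $4^hL_j\ge L_j+2h=L_i+h$. So the sum is at most $2e^{-8L_i}$. Lemma~\ref{lem:survive} handles the first event.

On $E_i$, an arm that wins some level with a score of at least $\theta_i$ has mean at least $\theta_i-\eta_i\ge\mu^*-5\eta_i$. It is therefore not in shell $i$. This applies to the winners of levels after $i$, and to the final $a^*$, whose winning score is $\theta_J$. Lastly, if an arm $a$ in shell $i$ is screened at level $j=\sigma(a,i)$, its upper score stays at most $\mu_a+3\eta_j<\mu^*-5\eta_i<\theta_j$. So it is discarded.
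\end{proof}

Call a play \emph{ordinary} unless it belongs to the commitment or to the selection batches of an arm at a level that it wins.

\begin{lemma}[Cost of one arm]\label{lem:arm}
For every arm $a\le N_2$ and level $i$ there is a variable $W(a,i)$ with
\[
\varepsilon_i\,\E W(a,i)\le C\,2^{d_a}\,2^{-|d_a-i|/2}.
\]
It bounds the number of ordinary plays of $a$ whenever $d_a\le i$, and also whenever $a$ is in shell $i$ and $E_i$ holds.
\end{lemma}

\begin{proof}
Write $d=d_a$. At level $j$ we have $\max\{1,\log(1/q)\}\le2(d-j+1)$. By \eqref{eq:size} and Lemmas~\ref{lem:Q} and~\ref{lem:good}, we may take
\[
W(a,i)=\sum_{j=2}^{\min\{d,\sigma(a,i)\}}\big(Q_{a,j}+2C_04^j(d-j+1)\big).
\]
By \eqref{eq:sigma}, its mean is at most $C\sum_{j\le d}4^j(d-j+1)\xi^{(j-i)^+}$. This is at most $C4^d$ if $d\le i$, and at most $C4^i(d-i+1)$ if $d>i$. Multiply by $2^{-i}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ub}}\label{app:ub}

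Put $M=\max_{2\le j\le I}2^jN_j$ and $u_j=\P(g_1\le\eta_j)$. Note that $2^I\le2^IL_I\le M$, and that
\begin{equation}\label{eq:n}
4^{L_j-1}2^j\le n\varepsilon_j\le4^{L_j}2^j .
\end{equation}
The shells $i>I$ are empty. Arms with $0<g_a\le\varepsilon_J/2$ can exist only if $I=J$, and then they contribute at most $n\varepsilon_J/2\le2M$ to the regret. It remains to bound the regret from the shells $i\le I$. We count the plays of shell $i$ separately on $E_i^c$ and on $E_i$.

\subsection{Upper bounding the regret on the events $E_i^c$}

The number $m_i$ is binomial with parameters $N_i$ and $u_i$, so $\E2^{-m_i}=(1-u_i/2)^{N_i}\le e^{-N_iu_i/2}$. Shell $i$ contributes at most $4n\varepsilon_i$ on $E_i^c$. By Lemma~\ref{lem:good} and \eqref{eq:n}, the expected total is at most
\[
\sum_{i=2}^I4n\varepsilon_i\big(e^{-N_iu_i/2}+2e^{-8L_i}\big)\le4n\sum_{i=2}^I\varepsilon_ie^{-N_iu_i/2}+CM .
\]
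From now on, plays of shell $i$ are counted only on $E_i$. By Lemma~\ref{lem:good}, none of them belongs to the commitment.

\subsection{Upper bounding the regret of winners}

A counted winner of level $j$ lies in a shell $i$ with $j\le i\le I$, so its gap is at most $4\varepsilon_j$. By \eqref{eq:size}, the winners' selection batches cost at most $C\sum_{j\le I}2^j(L_j+\log N_j)$. This is at most $CM$, because
\[
\sum_{j\le I}2^j(L_I+I-j)\le C2^IL_I,\qquad
\sum_{j\le I}2^j\log N_j\le\sum_{j\le I}2^j\sqrt{N_j}\le\sum_{j\le I}\sqrt{2^jM}\le CM .
\]

\subsection{Upper bounding the regret of arms with $d_a\le I$}

Let $p_i$ be the probability that an arm lies in shell $i$, so that $\sum_ip_i\le1$. At most $N_d$ arms have deadline $d$. By Lemma~\ref{lem:arm}, the expected cost of the ordinary plays of these arms is at most
\[
C\sum_ip_i\sum_{d\le I}N_d2^d2^{-|d-i|/2}\le CM .
\]

\subsection{Upper bounding the regret of arms with $d_a>I$}

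All these arms have labels at most $N_I$. Let $a$ be one of them, lying in shell $i\le I$. By Lemma~\ref{lem:Q} and \eqref{eq:sigma}, the expected cost of its inconclusive tests is at most $C\varepsilon_i\sum_j4^j\xi^{(j-i)^+}\le C2^I$. The total over these arms is at most $CM$.

It remains to bound the cost of the tests that end in a discard. Suppose that $a$ is discarded at level $j$, and let $t_a=\max\{1,\log(1/q)\}$ for that test. On $E_i$ we have $j\le\sigma(a,i)$. By \eqref{eq:size} the test costs at most $C2^{2j-i}t_a$. The inequality $xy\le x^2+y^2$ gives
\begin{equation}\label{eq:amgm}
2^{2j-i}t_a\le2^I\big(2^{4j-2i-2I+|j-I|}+2^{-|j-I|}t_a^2\big)\le2^I\big(32^{\sigma(a,i)-i}+2^{-|j-I|}t_a^2\big).
\end{equation}
For the second step we used $|j-I|\le|j-i|+I-i$, which bounds the first exponent by $4(j-i)+|j-i|\le5(j-i)^+$.

By \eqref{eq:sigma}, $\E\,32^{\sigma(a,i)-i}\le\sum_{h\ge0}(32\xi)^h\le2$. So the first terms in \eqref{eq:amgm} contribute at most $2\cdot2^IN_I$ in expectation.

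We bound the second terms on every sample path. The arms $a\le N_I$ that are discarded at level $j$ see the counter values $r=0,1,2,\dots$ in turn. For $r\ge1$ we have $q\ge r/N_I$, so $t_a\le1+\log(N_I/r)$. Moreover,
\[
\sum_{r=1}^{N_I}\big(1+\log(N_I/r)\big)^2\le N_I\int_0^1(1-\log x)^2\,dx=5N_I .
\]
For $r=0$ we have $q\ge L_j^{-2}$, so $t_a^2\le(1+2\log L_j)^2\le4L_j\le4N_I(1+|j-I|)$. The second terms in \eqref{eq:amgm} therefore add up to at most
\[
2^IN_I\sum_j2^{-|j-I|}\big(9+4|j-I|\big)\le CM .
\]

\subsection{Putting everything together}

The preceding bounds prove \eqref{eq:ub}. Now let $F\in\cC(\Delta,\alpha)$ with $\alpha\le1/2$, and write $\Phi=\Phi_N(\Delta,\alpha)$. Fix $j\le I$, so that $\varepsilon_j\in[\Delta,1/4]$.

Put $y=N(\varepsilon_j)$. By \eqref{eq:n}, $\Phi\ge2^j(y+4^{L_j-1}e^{-y/2})$. The bracket is at least $L_j/2$: either $y\ge L_j/2$, or its second term is at least $4^{L_j-1}e^{-L_j/4}\ge L_j/2$. Hence $2^jN_j\le2^j(4y+2L_j)\le8\Phi$, and so $M\le8\Phi$.

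Next put $g=\max\{\eta_j,\Delta\}\le\varepsilon_j$. Since no gap lies in $(0,\Delta)$, we have $u_j\ge\P(g_1<g)\ge\alpha(g)$. Also $N_j\ge4N(g)$. Therefore
\[
e^{-N_ju_j/2}\le\big(e^{-\alpha(g)N(g)}\big)^2\le\Big(\frac\Phi{ng}\Big)^2\le\Big(\frac{16\Phi}{n\varepsilon_j}\Big)^2 .
\]
The second term in \eqref{eq:ub} is thus at most $\sum_j\min\{n\varepsilon_j,\ (16\Phi)^2/(n\varepsilon_j)\}$. This splits into two geometric series, whose total is at most $64\Phi$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:ubfree}}\label{app:free}

For $\alpha\le1/2$ we have $\Phi_N(0,\alpha)\le B+n/(\alpha B)$. The claim then follows from Theorem~\ref{thm:ub} and the trivial bound $n$.

Let $\alpha>1/2$ and $F\in\cC(0,\alpha)$. Fix $g\in(0,\mu^*]$. Let $\P_a$ and $\E_a$ refer to the model in which $g_a=g$ and the other means are drawn from $F$. Each arm is inferior with probability at most $1-\alpha$, so it suffices to prove that
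\begin{equation}\label{eq:goal}
g\sum_a\E_aT_a\le CB\qquad\text{for every such }g.
\end{equation}
Let $i$ be the shell of $g$, and put $i=J$ if $g\le\varepsilon_J/2$. In both cases $g\le4\varepsilon_i$. Since $B\ge2^J$,
\[
2^{L_j}\le4B2^{-j}\le N_j\le8B2^{-j},\qquad s_j\le3\log N_j .
\]
Each arm other than $a$ is optimal with probability at least $1/2$. Hence
\begin{equation}\label{eq:dense}
\E_a2^{-m_j}\le(3/4)^{N_j-1}\le2e^{-N_j/4}.
\end{equation}

\subsection{Reduction to ordinary plays and early wins}

At most $16N_i$ arms have $d_a\ge i-3$. If $g\le\varepsilon_J/2$, we bound $T_a$ by $n$ for each of them, and they contribute at most $CN_Jn\varepsilon_J\le CB$ to \eqref{eq:goal}. Otherwise we bound $T_a$ by $n$ only on $E_i^c$. By Lemma~\ref{lem:good}, \eqref{eq:dense} and $N_i\ge2^{L_i}$, we have $\P_a(E_i^c)\le C4^{-L_i}$. By \eqref{eq:n}, the contribution is at most $CN_in\varepsilon_i4^{-L_i}\le CB$.

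Now let $d=d_a<i-3$. Suppose that $a$ is the final $a^*$, and let $j\le d$ be the last level that it wins. Then $Y_{a,j,k(s_j)}-\eta_j\ge\theta_J\ge\theta_{d+3}$. Since $4\eta_{d+3}=\eta_d/2\le\eta_j/2$, either $\theta_{d+3}<\mu^*-4\eta_{d+3}$ or $Y_{a,j,k(s_j)}\ge\mu_a+\eta_j/2$. By Lemma~\ref{lem:survive}, \eqref{eq:dense} and \eqref{eq:hoef},
\[
\P_a(a\text{ is the final }a^*)\le2e^{-N_d/64}+\sum_{j\le d}e^{-2s_j}\le CN_d^{-1}4^{-L_d}.
\]
Summing over these arms, their commitment plays contribute at most $Cn\varepsilon_i\sum_{d<i}4^{-L_d}\le C2^i\le CB$.

By Lemmas~\ref{lem:good} and~\ref{lem:arm}, every play not yet counted is one of at most $W(a,i)$ ordinary plays, or is a selection play of the winner of a level $j\le i$. The ordinary plays contribute at most $C\sum_dN_d2^d2^{-|d-i|/2}\le CB$.

\subsection{Upper bounding the probability of a win}

We claim that $\P_a(a\text{ wins level }j)\le C/a$ for $a\le N_j$. If $\theta_{j-1}>\mu^*$, a win requires $Y_{a,j,k(s_j)}>\mu_a+\eta_j$. This has probability at most $e^{-8s_j}\le1/a$.

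Suppose instead that $\theta_{j-1}\le\mu^*$. Let $m$ be the number of optimal arms with label less than $a$, and let $X$ count those wrongly discarded before level $j$. Every discard of an optimal arm so far was wrong, so $V=m-X$ of these arms take part in level $j$.

Define the \emph{full score} of an arm as its lower score computed from all orders up to $k(s_j)$, whether or not these batches are played. It is at most the arm's current score, with equality for the winner. If $a$ wins, then by the tie-breaking rule its full score strictly exceeds those of the $V$ optimal arms. Given the means and the earlier levels, these $V+1$ full scores are independent. The $V$ scores of optimal arms have a common law. That law stochastically dominates the law of the score of $a$, because a score is increasing in the Bernoulli rewards. So the conditional probability of a win is at most $1/(V+1)$.

By Lemma~\ref{lem:survive}, $\E_a4^{-V}\le\E_a2^{-m}\le(3/4)^{a-1}$. Markov's inequality gives $\P_a(V\le(a-1)/8)\le(0.9)^{a-1}$. Hence $\E_a[1/(V+1)]\le8/a+(0.9)^{a-1}\le C/a$, which proves the claim.

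\subsection{Putting everything together}

By the claim, $\sum_{a\le N_j}\P_a(a\text{ wins level }j)\le C\log N_j$. By \eqref{eq:size}, the wins at levels $j\le i$ contribute at most
\[
C\varepsilon_i\sum_{j\le i}4^js_j\log N_j\le C\varepsilon_i\sum_{j\le i}4^jN_j\le CB .
\]
This proves \eqref{eq:goal}. \hfill$\square$

\section{Proof of Corollary~\ref{cor:sched}}\label{app:cor}

By Theorem~\ref{thm:ub}, the upper bounds follow from estimates of $\Phi_N$.

\textbf{Part 1.} The reservoir lies in $\cC(\Delta,\alpha)$ for some constants $\Delta>0$ and $\alpha\le1/2$. Once $\alpha h_n\ge1$, we have $nge^{-\alpha N(g)}\le1/g$. So $\Phi_N(\Delta,\alpha)\le(h_n\log(1+n)+1)/\Delta$.

\textbf{Part 2.} Put $x=ng^2$ and $t=\log(1+x)$. The expression inside $\Phi_N$ equals
\[
\frac{t^{1+\gamma}+xe^{-\alpha t^{1+\gamma}}}g=\sqrt n\,\Big(\frac{t^{1+\gamma}}{\sqrt x}+\sqrt x\,e^{-\alpha t^{1+\gamma}}\Big).
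\]
Both $x$ and $\sqrt x$ are at most $e^t$, and $t-\alpha t^{1+\gamma}\le\alpha^{-1/\gamma}$. Also $t^{1+\gamma}\le C_\gamma\sqrt x$. For $g\ge\Delta$ we have $t\le(1+2\log(g/\Delta))\log(e+n\Delta^2)$, so $t^{1+\gamma}/g\le C_\gamma\log^{1+\gamma}(e+n\Delta^2)/\Delta$. The two upper bounds follow.

For the converse, let $N$ be the schedule given by Theorem~\ref{thm:lb}. Then
\[
N(g)\le g\,\Phi_N(g,1/2)\le516A\log^{1+\gamma}(e+ng^2).
\]
Define $x$ by $\log^\gamma(e+x)=1/(2064A\alpha)$. For small $\alpha$ we have $x\ge e$. For $n\ge16x$ we may take $g=\sqrt{x/n}$, and then $\alpha N(g)\le\frac14\log(e+x)$. Hence
\[
516\,R_K^\pi(0,\alpha)\ge\sqrt{nx}\,(e+x)^{-1/4}\ge\sqrt{n/2}\,\exp\big(\tfrac14(2064A\alpha)^{-1/\gamma}\big).
\]

\textbf{Part 3.} Put $x=\alpha ng^2$ and $y=\alpha N(g)$. The expression inside $\Phi_N$ equals $(y+xe^{-y})/(\alpha g)$. For $y=\log(1+x)$ the numerator is at most $2\log(1+x)$. For any $y\ge0$ it is at least $\frac12\log(1+x)$, since $y<\frac12\log(1+x)$ implies $xe^{-y}\ge x/\sqrt{1+x}\ge\log(1+x)$. Apply Theorems~\ref{thm:ub} and~\ref{thm:lb}. \hfill$\square$

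\end{document}
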